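# Explaining Is One Level Harder than Solving: A Classification of Counterfactual Explanations for Integer Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A counterfactual explanation (CE) for an integer program is a change of its data under which a solution with a desired property becomes optimal. Finding one is $\Sigma_2^p$-complete in general, which raises the question of which problem structures make it easier. We answer this question for every class of integer programs built from finitely many constraint types over a finite range, variable bounds, and a fixed number of linear side constraints. The classification covers weak and strong CEs, with a mutable objective, mutable constraints, or a mutable right-hand side. With two exceptions, explaining is NP-complete where solving is polynomial, and $\Sigma_2^p$-complete where solving is NP-hard. In particular, deciding whether a knapsack problem with mutable weights has any CE is strongly NP-hard. The same construction shows that interval min–max regret knapsack is strongly NP-hard. We also settle the case of fixed dimension, where three variables and one mutable coefficient already give an NP-complete problem.

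**Keywords:** counterfactual explanations, integer optimization, complexity, constraint languages

## 1 Introduction

Integer programs decide which projects are funded, which sites are opened and which orders are served. Someone who loses out in such a decision may reasonably ask what would have had to be different for it to go the other way. A counterfactual explanation (CE) answers with a modification of the data under which a favored solution is optimal. The usefulness of this idea depends on how much more it costs to explain a decision than to make it.

CEs were developed for mutable objectives by Korikov and Beck [KB23], and for linear optimization by Kurtz, Birbil and den Hertog [KBH24]. Engelhardt, Kurtz, Birbil and Ralphs [EKBR25] extended them to integer programs with mutable constraints. They proved $\Sigma_2^p$-completeness by encoding an interdiction problem in the set of admissible changes, and gave a pseudopolynomial algorithm for knapsack with a mutable right-hand side. Their exact methods take hours on 40 items, which has prompted work on heuristics [GKM26]. They read their result as a rise by one level of the polynomial hierarchy, and ask which structures of the underlying problem place CEs lower.

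The strongest related results concern partial inverse optimization, that is, weak CEs with a mutable objective. Several polynomially solvable problems have NP-hard partial inverse versions [LO03, Gas10]. Building on [Joh11], Grüne et al. [GHJ+26] recently proved $\Sigma_2^p$-completeness for all *LOP-complete* problems, which admit a solution-preserving reduction from satisfiability. They note that this does not follow automatically from NP-hardness. Their condition is a sufficient one, and their theorem addresses neither mutable constraints nor the easier cases.

We give a complete classification in the framework of constraint languages, the standard way to describe a problem by the kinds of constraints it may use. Our contributions are the following.

- We show that every finite constraint language has one of four types, and that the type determines the complexity of weak and strong CEs in all four mutability cases of [EKBR25] (Theorem 1).
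- We show that the rise by one level has exactly two exceptions. The first consists of problems without side constraints that split into independent choices among boundedly many alternatives. The second is a mutable right-hand side with unary data.
- We show that the pseudopolynomial knapsack algorithm of [EKBR25] cannot be extended to mutable weights unless P = NP. This holds even if the favored solutions are those containing one given item and each weight can move by at most one unit (Theorem 3).
- We classify the four mutability cases in fixed dimension (Theorem 8), and prove that interval min–max regret knapsack is strongly NP-hard (Theorem 9).

## 2 Definitions

Following [EKBR25], the *present problem* is

$$\min\{\hat c^\top x:\ \hat Ax\ge \hat b,\ x\in\mathcal X\},\tag{1}$$

with integer data, $m$ side constraints and an immutable set $\mathcal X\subseteq\mathbb Z_+^n$. The *mutable parameter space* $\mathcal H$ consists of the integer points of a box containing $(\hat c,\hat A,\hat b)$. The *favored solution space* $\mathcal D$ also consists of the integer points of a box, so it can fix or bound any variables. We use boxes so that hardness cannot be hidden in the description of $\mathcal H$ or $\mathcal D$.

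The *mode* specifies which parameters may have an interval of positive length. The four modes are $c$, $b$, $(A,b)$ and *all*.

**Definition 1.** Let $(c,A,b)\in\mathcal H$, and let $S$ be the set of optimal solutions of (1) with these data. Then $(c,A,b)$ is a *weak CE* if $S\cap\mathcal D\neq\emptyset$, and a *strong CE* if $\emptyset\ne S\subseteq\mathcal D$. Its *cost* is its $\ell_1$-distance from $(\hat c,\hat A,\hat b)$.

To *explain* is to decide whether a weak (or strong) CE of cost at most a given $K$ exists. To *solve* is to decide whether the optimal value of (1) is at most a given number.

We now describe the structure of $\mathcal X$. Fix $d\ge1$ and let $V=\{0,\dots,d\}$.

**Definition 2.** A *language* $\Gamma$ is a finite set of relations over $V$. A *$\Gamma$-set* is a subset of $V^n$ described by lower and upper bounds on the variables and a list of constraints $(x_{i_1},\dots,x_{i_k})\in R$ with $R\in\Gamma$. A relation is *expressible* if it has the form

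$$\{(x_{i_1},\dots,x_{i_k}):\ x\in\arg\min_{y\in Y}g^\top y\}$$

for a $\Gamma$-set $Y$ and an integer vector $g$. We call $(Y,g)$ a *gadget* for the relation.

We use two closure properties throughout.

- Expressible relations are closed under conjunction, identification of variables and projection. For a satisfiable conjunction, glue the gadgets along their common variables and add their objectives. In particular, any coordinate can be restricted to an interval.
- The minimizers of a rational linear function over an expressible relation form an expressible relation. Scale the function to be integral and add it to a large multiple of $g$.

If a variable takes only two values, the 0/1 indicator of either value is an affine function of it. We may therefore also minimize linear functions of indicators. Elements of a set $S\subseteq V$ are called *consecutive* if they form the intersection of $S$ with an interval.

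**Definition 3.** Consider the following relations.

- A *fork* is an equivalence relation on three values with classes $\{p,q\}$ and $\{r\}$.
- A *precedence* is the relation $x\le y$ on two values $p<q$.
- A *choice* is the relation $\{(q,p,p),(p,q,p),(p,p,q)\}$ on two values $p<q$.

A language has *type IV* if it expresses a choice, and *type III* if it expresses a precedence but no choice. It has *type II* if it expresses a fork but no precedence, and *type I* if it expresses neither.

Every relation on $\{p,q\}$ is a projection of a conjunction of choices [Sch78]. So type IV languages express a precedence, and every language has exactly one type.

**Example 1.** All four types occur.

- The empty language, for which $\mathcal X$ is a box, has type I. With $d=m=1$, problem (1) is the knapsack problem.
- On $\{0,1,2\}$, the constraint "$x$ and $y$ are both zero or both positive" has type II. On a connected instance, the optimal solutions form a subcube of $\{1,2\}^n$, the origin, or the union of the two. Hence no precedence arises.
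- On $\{0,1\}$, the constraint $x\le y$ has type III. The constraints $x+y\le1$ and $x+y\ge1$ each have type IV. See Corollary 1.

## 3 Complexity

Recall that $\Theta_2^p$ is the class of problems decidable in polynomial time with nonadaptive queries to an NP oracle. *Unary data* means that the present values and the bounds defining $\mathcal H$ are written in unary. Otherwise, numbers are written in binary.

**Theorem 1.** *Fix a language $\Gamma$ and a number $m$ of side constraints, and let $\mathcal X$ range over all $\Gamma$-sets. The following table holds for both weak and strong CEs. Every entry other than P denotes completeness under polynomial many-one reductions.*

| Setting | Task | Type I | Type II | Type III | Type IV |
|---|---|---|---|---|---|
| $m=0$ | solve | P | P | P | NP |
| | explain, mode $c$ | **P** | NP | NP | $\Sigma_2^p$ |
| $m\ge1$ | solve | NP | NP | NP | NP |
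| | explain, each mode | $\Sigma_2^p$ | $\Sigma_2^p$ | $\Sigma_2^p$ | $\Sigma_2^p$ |
| $m\ge1$, unary data | solve | P | P | NP | NP |
| | explain, modes $c$, $(A,b)$, all | NP | NP | $\Sigma_2^p$ | $\Sigma_2^p$ |
| | explain, mode $b$ | **P** | **P** | $\boldsymbol{\Theta_2^p}$ | $\boldsymbol{\Theta_2^p}$ |

*Apart from type II with $m=0$, all hardness results for explaining hold with $K=\infty$, and hence for every distance measure.*

The bold entries are the two exceptions to the rise by one level. Lemma 1 reduces the upper bounds to the complexity of solving, and Theorems 2–5 give the lower bounds. Lemma 5 and Theorems 6 and 7 in Section 4 supply the polynomial algorithms. Together these results prove Theorem 1.

### 3.1 Membership

**Lemma 1.** *Explaining is in $\Sigma_2^p$, and it is in NP whenever solving is in P. In mode $b$ with unary data, it is in $\Theta_2^p$, and it is in P whenever solving is in P.*

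*Proof.* For given parameters, let $v_{\rm in}$ and $v_{\rm out}$ be the optimal values over $\mathcal X\cap\mathcal D$ and $\mathcal X\setminus\mathcal D$, with value $\infty$ in case of infeasibility. The first set is a $\Gamma$-set, and the second is a union of at most $2n$ $\Gamma$-sets. The parameters form a weak CE exactly if $v_{\rm in}<\infty$ and $v_{\rm in}\le v_{\rm out}$. They form a strong CE exactly if $v_{\rm in}<v_{\rm out}$. Guessing the parameters proves the first statement.

In mode $b$ with unary data, there are polynomially many right-hand sides and polynomially many possible objective values. All the required threshold questions can therefore be listed in advance. ∎

### 3.2 Two Reduction Lemmas

Each reduction below maps yes-instances to instances with a strong CE, and no-instances to instances without a weak CE, within the budget $K$. It therefore covers both notions. Unless stated otherwise, $K=\infty$ and the present values are an arbitrary point of $\mathcal H$. Hardness for one side constraint extends to more by adding rows $0\ge0$. Hardness in a mode extends to every mode containing it.

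Call an instance *always feasible* if (1) is feasible for all parameters in $\mathcal H$.

**Lemma 2.** *Fix finitely many expressible relations, none of which has two identical coordinates. An always feasible instance that uses these relations can be converted in polynomial time into an instance over $\Gamma$ with the same mode, the same $m$, and the same weak and strong CEs up to a translation. Polynomially bounded data remain polynomially bounded.*

*Proof.* Replace each constraint by a copy of its gadget $(Y,g)$, and add $Mg$ to the objective, translating the cost intervals accordingly. Here $M$ exceeds $2|c^\top x|$ for all admissible $c$ and all $x\in V^n$. The new variables have immutable costs, do not occur in the side constraints, and are not restricted by $\mathcal D$. No two original variables are merged, since the output variables of each gadget are distinct.

For all parameters, some feasible solution minimizes every gadget objective. A solution that fails to do so pays a penalty of at least $M$ and is not optimal. Hence the optimal solutions project exactly onto those of the original instance. ∎

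The next lemma lets a single side constraint serve two purposes. Its leading digits cut out a complicated set, while its trailing digits act as a mutable constraint on that set.

**Lemma 3.** *Let $Z\subseteq V^n$, let $f,g\in\mathbb Z^n$ and $f_0,g_0\in\mathbb Z$, and put*

$$C=\{x\in Z: f^\top x\le f_0,\ g^\top x\ge g_0\}.$$

*Suppose that both inequalities hold with equality throughout $C$. Consider an always feasible instance over $C$ with one side constraint. Let the integer $M$ exceed $2|c^\top x|$ and $|a^\top x|+|b|$ for all $x\in V^n$ and $(c,a,b)\in\mathcal H$. Then, for all parameters, the problems*

$$\min\{c^\top x: a^\top x\ge b,\ x\in C\}\quad\text{and}\quad\min\{(Mf+c)^\top x:(Mg+a)^\top x\ge Mg_0+b,\ x\in Z\}$$

*have the same optimal solutions.*

*Proof.* On $C$, the two problems agree up to a constant in the objective. Every feasible point of the second problem satisfies $g^\top x\ge g_0$. If it lies outside $C$, then $f^\top x\ge f_0+1$, so it costs more than every point of $C$. Some point of $C$ is feasible, and the claim follows. ∎

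### 3.3 Knapsack Problems

The set $\{0,1\}^n$ is a $\Gamma$-set for every $\Gamma$, so the next two theorems apply to all four types. For the same reason, solving is NP-hard whenever $m\ge1$ and the data are binary.

The first proof adapts the treatment of bilevel knapsack problems in [CCLW14]. For weak CEs in mode $c$, its conclusion is also contained in [GHJ+26].

**Theorem 2.** *For $\mathcal X=\{0,1\}^n$ and $m=1$, explaining is $\Sigma_2^p$-hard in each mode, even if $\mathcal D$ fixes a single variable.*

*Proof.* Given positive integers $q_1,\dots,q_k,R$ and $r\le k$, it is $\Sigma_2^p$-complete to decide whether some integer $S$ with $R\le S<R+2^r$ is not a subset sum of the $q_i$ [EW13]. Adding $q_0=R+2^r$ does not change the answer. Consider the following problem in binary variables, with $\mathcal D=\{z=0\}$:

$$P(S):\qquad\min\{2q^\top x+z:\ q^\top x+z\ge S+1\}.$$

Item $0$ alone is feasible. If $S$ is a subset sum, the optimal value is $2S+1$ and every optimum has $z=1$. Otherwise, every feasible $(x,1)$ satisfies $q^\top x\ge S+1$, so every optimum has $z=0$. This proves the claim for mode $b$ and the modes containing it.

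For mode $c$, fix the right-hand side at $R+2^r$. Add items $y_0,\dots,y_{r-1}$, where $y_j$ has weight $2^j$ and a cost in $[0,2q_0+1]$. In any optimum, $(x,z)$ is optimal for $P(S)$ with $S=R+2^r-1-\sum_j2^jy_j$. So a weak CE yields a missing subset sum in the required range.

Conversely, let $S=R+2^r-1-\sum_{j\in J}2^j$ be missing. Give cost $0$ to the new items in $J$ and cost $2q_0+1$ to the other new items. No optimum uses the latter, and every optimum remains optimal when all items of $J$ are added. Thus $(x,z)$ is optimal for $P(S)$, and $z=0$. ∎

With unary data, the present problem is solved by dynamic programming, but explaining remains hard. We encode edges by Sidon sequences, as was done for knapsack interdiction in [CCLW14]. Here there is no interdiction budget. Its role is taken by the limited room in the favored solution.

**Theorem 3.** *For $\mathcal X=\{0,1\}^n$, $m=1$ and positive unary data, explaining is NP-hard in modes $c$ and $(A,b)$, even if $\mathcal D$ only requires one given item. In the latter mode, the right-hand side can be immutable and every weight interval can have length at most one.*

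*Proof.* Take a graph with vertices $1,\dots,\nu$ and edge set $E$, and an integer $k$ with $2\le k\le\nu$. We reduce from the question of whether there is an independent set of size $k$.

Let $s_v=v+2\nu v^2$. For $u\ne v$, the sum $s_u+s_v$ determines $u+v$ and $u^2+v^2$, and hence $\{u,v\}$. Introduce binary variables $x_v$ for the vertices, $y_e$ for the edges, $h_j$ for $0\le j\le\sum_vs_v$, and $z_1,z_2,z_3$. Let $C$ be the solution set of

$$z_1+z_2+z_3=1,\qquad\sum_vx_v=kz_1+2z_2,\qquad\sum_jh_j=z_1,\qquad\sum_ey_e=z_2,$$

$$\sum_vs_vx_v=\sum_jj\,h_j+\sum_{uv\in E}(s_u+s_v)y_{uv}.$$

There are exactly three kinds of solutions:

1. $z_1$, an arbitrary set $I$ of $k$ vertices, and the item $h_j$ with $j=\sum_{v\in I}s_v$;
2. $z_2$, an edge, and its two endpoints;
3. $z_3$ alone.

All of them satisfy a sixth equation, whose coefficients are positive:

$$\sum_vx_v+\sum_jh_j+\sum_ey_e+z_1+(k-1)z_2+(k+2)z_3=k+2.$$

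Write the six equations, in this order, as $e_i^\top\xi=\beta_i$ for $i=0,\dots,5$. Set

$$Q=1+\max_i(\|e_i\|_1+|\beta_i|),\qquad w=\sum_iQ^ie_i,\qquad W=\sum_iQ^i\beta_i.$$

The entries of $w$ are polynomially bounded, and each is at least $Q^5-(Q-1)(1+\dots+Q^4)=1$. For binary $\xi$, each residual $e_i^\top\xi-\beta_i$ has absolute value below $Q$. Therefore

$$C=\{\xi\in\{0,1\}^n:w^\top\xi=W\}.\tag{2}$$

By Lemma 3 with $f=g=w$ and $f_0=g_0=W$, it suffices to give always feasible instances over $C$ with polynomially bounded data. The resulting knapsack data are positive. Let $\mathcal D=\{z_1=1\}$.

*Mutable weights.* With $a_v\in[0,1]$, consider

$$\min\Big\{z_1+2z_3:\ \sum_va_vx_v+(k-2)z_2+kz_3\ge k,\ \xi\in C\Big\}.$$

The solution of kind 3 is always feasible. If $I$ is an independent $k$-set, let $a$ be its incidence vector. Then the solution belonging to $I$ is feasible and no solution of kind 2 is, so $a$ is a strong CE.

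Conversely, a feasible solution of kind 1 requires $a_v=1$ on its set $I$. If $I$ contains an edge, that edge gives a feasible solution of cost $0$. So a weak CE yields an independent $k$-set.

*Mutable costs.* Use the side constraint $0\ge0$. Give $x_v$ a cost $c_v\in[-2,0]$, give $z_2$ the cost $3-2k$, and give all other variables cost $0$. If $I$ is an independent $k$-set, put $c_v=-2$ on $I$ and $c_v=0$ elsewhere. The solution belonging to $I$ costs $-2k$, while kinds 2 and 3 cost at least $1-2k$.

Conversely, if a $k$-set contains an edge $uv$, its solution costs at least $c_u+c_v+4-2k$. The solution belonging to $uv$ is strictly cheaper. ∎

**Remark 1.** Theorems 2 and 3 transfer to any family in which one can construct, in polynomial time, a set $\mathcal X$ that projects onto $\{0,1\}^n$. One simply gives zero coefficients to the other variables. This covers side-constrained paths and spanning trees in a chain of pairs of parallel edges, and perfect matchings in disjoint 4-cycles.

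### 3.4 Languages of Types III and IV

Let $B=\{p,q\}\subseteq V$ with $h=q-p>0$, and read $q$ as *true*. We first allow $\mathcal X$ to be the set of models over $B$ of a Boolean formula. Part (i) of the next lemma is essentially known [Joh11, GHJ+26].

**Lemma 4.** *For always feasible instances over model sets, with unary data, explaining is*

1. *$\Sigma_2^p$-hard in mode $c$ with $m=0$;*
2. *$\Sigma_2^p$-hard in mode $(A,b)$ with $m=1$;*
3. *$\Theta_2^p$-hard in mode $b$ with $m=1$.*

*Proof.* For the first two parts, we reduce from deciding $\exists u\,\forall w\ \neg\varphi(u,w)$, where $u=(u_1,\dots,u_t)$ [Sto76]. Let $\mathcal X$ be the model set of $z\vee\varphi(u,w)$, with one further unconstrained variable $e\in B$. Let $\mathcal D=\{z=q\}$. The two problems are

$$\text{(i)}\quad\min\ z+\sum_ic_iu_i,\qquad c_i\in[-2,2],$$

$$\text{(ii)}\quad\min\ z+2e\quad\text{s.t.}\quad\sum_ia_iu_i+2td\,(e-p)\ge b,\qquad a_i\in[-1,1],\ b\in[-td,td].$$

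Every point with $z=e=q$ is feasible. If the sentence is false, each favored solution can be improved by changing only $w$ and $z$. This leaves the side constraint untouched, so no weak CE exists.

Now let $u^*$ witness the sentence, so that $u=u^*$ forces $z=q$. Let $a_i=1$ if $u_i^*=q$, and $a_i=-1$ otherwise. In (i), take $c=-2a$. Departing from $u^*$ costs at least $2h$ and saves at most $h$. In (ii), take $b=a^\top u^*$. Departing from $u^*$ forces $e=q$, which again costs $2h$ and saves at most $h$. Both choices are strong CEs.

(iii) Let $\varphi_1,\dots,\varphi_{2k}$ be formulas of which exactly the first $j^*$ are satisfiable, for some unknown $j^*\ge0$. Deciding whether $j^*$ is odd is $\Theta_2^p$-hard [Wag87].

Introduce selectors $s_j$ for $j\in\{1,\dots,2k\}\cup\{2k+2\}$. Our formula states that exactly one selector is true, that $s_j$ implies $\varphi_j$ for $j\le2k$, and that $z$ is true exactly when the selected index is odd. Let $\mathcal D=\{z=q\}$ and $\lambda_j=\lceil j/2\rceil$, and consider

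$$\min\ \sum_j\big(2\lambda_j+(j\bmod2)\big)s_j\quad\text{s.t.}\quad\sum_j\lambda_j(s_j-p)\ge b,\qquad b\in[0,hk].$$

Selecting $2k+2$ is always feasible. If $j^*$ is odd, then $b=h\lambda_{j^*}$ leaves only the indices $j^*$ and $2k+2$, and $j^*$ is strictly cheaper. If $j^*$ is even, then for every feasible odd index $j$, the index $j+1$ is feasible and strictly cheaper. ∎

**Theorem 4.** *With unary data, the following hold.*

1. *For type IV and $m=0$, solving is NP-hard and explaining is $\Sigma_2^p$-hard.*
2. *For types III and IV and $m=1$, solving is NP-hard. Explaining is $\Theta_2^p$-hard in mode $b$ and $\Sigma_2^p$-hard in the other modes.*

*Proof.* Lemma 4 remains valid if the model set is only a projection of $\mathcal X$, since additional variables can be given zero coefficients. We may therefore assume that its formulas are in 3-CNF. In type IV, every clause over the two values of a choice is expressible. Lemmas 4 and 2 then give the first claim about explaining.

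For the second, let $B$ carry a precedence. We combine the classical reductions from satisfiability to clique [Kar72] and from clique to precedence-constrained knapsack [JN83]. Form one group of two vertices for each variable, labeled by its two literals. Form one group for each clause, with a vertex for each of its literals. Join two vertices if they lie in different groups and their labels are not complementary.

Let $k$ be the number of groups. A $k$-clique contains one vertex from each group. The assignments that $k$-cliques select in the variable groups are exactly the models of the formula.

Let $Z$ have a variable $x_v\in B$ for each vertex and $y_{uv}\in B$ for each edge, subject to $y_{uv}\le x_u$ and $y_{uv}\le x_v$. A point of $Z$ with at most $k$ true vertices and at least $\binom k2$ true edges is a $k$-clique with all its edges, and both bounds are tight. So Lemma 3 applies, with $f$ summing the vertex variables and $g$ summing the edge variables. Its set $C$ projects onto the model set. Lemmas 4, 3 and 2 now give the claim.

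For solving, apply the same constructions to the problem of minimizing $z$ over the models of $z\vee\varphi$. Its optimal value tells whether $\varphi$ is satisfiable, and the constructions shift this value by known constants. ∎

### 3.5 Types II and III without Side Constraints

**Theorem 5.** *For types II and III and $m=0$, explaining is NP-hard. For type III, this holds with unary data and $K=\infty$.*

*Proof.* By Lemma 2, we may use a precedence or a fork directly.

*Type III.* Given nonempty sets $S_1,\dots,S_k$, it is NP-complete to decide whether the ground set has a 2-coloring with no monochromatic $S_j$ [GJ79]. Use variables $u_i,y_j,z_j\in\{p,q\}$ with $y_j\le u_i\le z_j$ for $i\in S_j$. Minimize

$$\sum_j(z_j-y_j)+\sum_ic_iu_i,\qquad c_i\in[-k-1,k+1].$$

Let $\mathcal D$ fix all $y_j=p$ and all $z_j=q$. In every optimum, $y_j$ and $z_j$ are the minimum and maximum of $u$ on $S_j$. So a favored optimum gives a valid coloring. Conversely, costs $c_i=\pm(k+1)$ force any prescribed coloring.

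*Type II.* Name the values of the fork so that $|r-p|\le|r-q|$. Then $p$ and $r$ are consecutive, so bounds can restrict a variable $x_0$ to $\{p,r\}$. Join each of $x_1,\dots,x_n$ to $x_0$ by the fork, and let $\mathcal D=\{x_0=p\}$. The only solution outside $\mathcal D$ is $(r,\dots,r)$. Inside $\mathcal D$, the variables $x_1,\dots,x_n$ range freely over $\{p,q\}$.

Put $\sigma=\operatorname{sign}(r-q)$, $\alpha=\sigma(r-q)$, $\beta=\sigma(r-p)$ and $t_i=\sigma c_i$. Then $-\alpha\le\beta\le\alpha-1$. The cost of $(r,\dots,r)$ minus that of the best favored solution is

$$\Delta=c_0(r-p)+\sum_{i=1}^n\max(\alpha t_i,\beta t_i).$$

A weak CE means $\Delta\ge0$, and a strong CE means $\Delta>0$.

Take a subset sum instance with positive numbers $w_1,\dots,w_n$ and target $T$, all multiples of $2d$. Let $t_i$ have present value $-w_i$ and range $[-w_i,2w_i]$, and let $K=3T$. Set $\rho=(2\alpha+\beta)/3\ge1/3$.

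Raising $t_i$ by $\mu_i$ increases $\Delta$ by $\rho\mu_i-\ell_i$, where

$$\ell_i=\begin{cases}\tfrac23(\alpha-\beta)\mu_i&\text{if }\mu_i\le w_i,\\[2pt] \tfrac13(\alpha-\beta)(3w_i-\mu_i)&\text{if }\mu_i\ge w_i.\end{cases}$$

In particular, $\ell_i\ge\frac13\min(\mu_i,3w_i-\mu_i)$. Let $I=\{i:\mu_i>3w_i/2\}$. If $\sum_i\mu_i\le K$, the total increase is at most

$$\rho K-\frac13\Big(K-\sum_i\mu_i\Big)-\frac13\sum_i\min(\mu_i,3w_i-\mu_i)\ \le\ \rho K-\Big|T-\sum_{i\in I}w_i\Big|.$$

So the increase is at most $\rho K-2d$ in a no-instance. In a yes-instance, the increase $\rho K$ is attained with all $\mu_i\in\{0,3w_i\}$.

Since $\rho K$ is an integer and $1\le|r-p|\le d$, we can choose an immutable integer $c_0$ for which an increase of $\rho K$ gives $\Delta\in[1,d]$. This completes the reduction. ∎

## 4 Algorithms

It remains to show that the three relations of Definition 3 are the only obstacles to efficient algorithms.

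### 4.1 Solving the Present Problem

Our first lemma derives from the algebraic theory of constraint satisfaction. An operation on $V$ *preserves* a relation if applying it coordinatewise to tuples of the relation gives a tuple of the relation. We use four known facts. The terms *support clone* and *Taylor operation* enter only through them.

- **(F1)** The support clone of a finite valued language consists of the operations that preserve its feasibility relations and the optimal sets of all its instances [TŽ17, Lemma 2.9].
- **(F2)** An idempotent clone on a finite set either contains a Taylor operation, or preserves a subset $S$ and an equivalence relation on $S$ with two classes, on which all its operations act as projections [BJ01, BKW17].
- **(F3)** A finite valued language that contains all singletons, and whose support clone contains a Taylor operation, can be optimized in polynomial time [KO15, KKR17, Bul17, Zhu20].
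- **(F4)** On a finite set, a relation preserved by every operation that preserves a given family of relations is definable from that family by conjunction, identification and projection [Gei68].

**Lemma 5.** *If $\Gamma$ is not of type IV, linear optimization over $\Gamma$-sets takes polynomial time.*

*Proof.* Consider the valued language consisting of $\Gamma$, all intervals, and the cost functions $x$ and $-x$. By (F1), its support clone consists of the operations preserving all expressible relations. It is idempotent because singletons are intervals. If it contains a Taylor operation, (F3) applies.

Otherwise, take $S$ as in (F2), and choose consecutive elements $p<q$ of $S$ in different classes. The triples in $S^3$ with exactly one entry in the class of $q$ form a relation preserved by the clone. By (F4), this relation is expressible. Its restriction to $[p,q]^3$ is a choice, a contradiction. ∎

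Side constraints require more structure. Bulatov and Marx [BM10] identified the three properties below, and the resulting dynamic program, in their study of cardinality constraints. In their setting, variables can be restricted to arbitrary subsets of values. We obtain the properties from bounds and linear objectives alone.

**Lemma 6.** *Let $\Gamma$ be of type I or II.*

**(a)** *If an expressible binary relation contains $(x,y)$, $(x,y')$ and $(x',y)$, then it contains $(x',y')$. Hence it is a union of* blocks *$P_k\times Q_k$, with the $P_k$ pairwise disjoint and the $Q_k$ pairwise disjoint.*

**(b)** *If $\alpha$ and $\beta$ are expressible equivalence relations on the same set, then any $\alpha$-class and any $\beta$-class are nested or disjoint.*

**(c)** *A vector $t$ belongs to an expressible relation $R$ of arity at least two whenever $(t_i,t_j)\in\operatorname{pr}_{ij}R$ for all $i\ne j$.*

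*Proof.* (a) Suppose that $(x',y')$ is missing, and view the relation as a 0/1 matrix. Keep only the rows related to $y$ and the columns related to $x$. Now every row is nonempty, row $x$ is full, and row $x'$ is not.

Restrict to two consecutive rows, one full and one not. Then restrict to two consecutive columns that differ in the latter row. Three of the four pairs remain. In suitable indicators $u$ for the row and $e$ for the column, the relation reads $e\le u$. Minimizing $u-e$ expresses $e=u$. Then $\exists e\,(e=u\wedge e\le u')$ expresses a precedence, up to the order of its coordinates. This is a contradiction.

(b) Call $(p,q,r)$ *crossing* if $p\,\alpha\,q$ and $q\,\beta\,r$ hold, but $p\,\beta\,q$ and $q\,\alpha\,r$ do not. Two classes that meet without being nested give such a triple. Choose one whose largest entry $t$ is as small as possible, and restrict both relations to values at most $t$.

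The composition $\alpha\circ\beta$ contains $(p,r)$, $(p,p)$ and $(r,r)$. By (a), it contains $(r,p)$, so $r\,\alpha\,s\,\beta\,p$ for some $s\le t$. On these four values, $\alpha$ has the distinct classes $\{p,q\}$ and $\{r,s\}$, and $\beta$ has the distinct classes $\{q,r\}$ and $\{p,s\}$. So the four values are distinct, and any three of them can be ordered into a crossing triple. Deleting the largest contradicts the choice of $t$.

(c) Take a counterexample $(R,t)$ of minimum arity and, subject to this, of minimum $|R|$. By minimality of the arity, $t$ can be turned into a tuple of $R$ by changing any one prescribed coordinate. Fixing all but three coordinates to their values in $t$ therefore leaves a counterexample. So the arity is three.

Restricting $\operatorname{pr}_{12}R$ to the block containing $(t_1,t_2)$ keeps every tuple that agrees with $t$ in one of the first two coordinates. It thus preserves the counterexample. By minimality and symmetry, $\operatorname{pr}_{ij}R=V_i\times V_j$ for all $i\ne j$, where $V_i=\operatorname{pr}_iR$.

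The slices $R_v=\{(y,z):(v,y,z)\in R\}$ cover $V_2\times V_3$, but $R_{t_1}$ misses $(t_2,t_3)$. So there are consecutive $v,v'\in V_1$ and a pair $(y,z)\in R_{v'}\setminus R_v$. After restricting the first coordinate to $\{v,v'\}$, the vector $(v,y,z)$ is again a counterexample. Hence $|V_1|=2$, and likewise $|V_2|=|V_3|=2$.

In indicators with $t=000$, the relation contains $100$, $010$ and $001$. Minimizing the sum of the indicators leaves exactly these three tuples. Their projection onto two coordinates violates (a). ∎

For a nonempty expressible relation $Y$, call two distinct coordinates $i,j$ *linked* if $\operatorname{pr}_{ij}Y$ has at least two blocks.

**Lemma 7.** *Let $\Gamma$ be of type I or II, and let $Y$ be a nonempty expressible relation of arity at least two.*

1. *Being linked or equal is an equivalence relation on the coordinates, and $Y$ is the product of its projections onto the classes.*
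2. *If there is only one class, then $Y$ splits into at least two nonempty expressible parts whose projections onto each coordinate are pairwise disjoint.*

*The factors or parts, represented by their unary and binary projections, can be computed from those of $Y$ in polynomial time.*

*Proof.* The blocks of $\operatorname{pr}_{ij}Y$ induce an equivalence relation $\theta_{ij}$ on $V_i=\operatorname{pr}_iY$. It is expressible, as the composition of $\operatorname{pr}_{ij}Y$ with its converse, and so are its classes.

Fix a coordinate $i$ that is linked to some other coordinate. By Lemma 6(b), the classes of the $\theta_{ij}$, for $j$ linked to $i$, form a laminar family of proper subsets of $V_i$. Its maximal members $S_1,\dots,S_k$ partition $V_i$, and $k\ge2$.

For every $j$ linked to $i$, the value of $x_j$ determines which $S_\ell$ contains $x_i$. Two such coordinates thus determine the same nonconstant function on $Y$, so they are linked to each other. This proves transitivity, and Lemma 6(c) gives the product decomposition.

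If there is only one class, take the parts $\{x\in Y:x_i\in S_\ell\}$. Every single coordinate determines the part. So the projections of the parts are disjoint, and their binary projections are restrictions of those of $Y$. ∎

### 4.2 Computing Counterfactual Explanations

**Mutable right-hand side.** The decomposition gives a dynamic program for the present problem.

**Theorem 6.** *For types I and II, fixed $m$ and unary data, solving is in P. Consequently, explaining is in P in mode $b$, and in NP in every mode.*

*Proof.* Using Lemma 5 and variable fixings, test whether $\mathcal X$ is empty and compute its binary projections. Apply Lemma 7 recursively until single coordinates remain. Leaves belonging to the same coordinate carry disjoint nonempty sets of values, so there are at most $n(d+1)$ leaves. Every inner node has at least two children.

At each node, compute the set of attainable contributions to $(c^\top x,Ax)$. This set has polynomial size. It is the Minkowski sum of the children's sets at a product node, and their union at a splitting node. The set at the root gives the optimal value. The remaining claims follow from Lemma 1. ∎

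**Mutable objective.** In type I, the factors of $\mathcal X$ have bounded size.

**Theorem 7.** *For type I, every nonempty $\Gamma$-set is a product of factors in each of which any coordinate determines all others. For $m=0$, optimal weak and strong CEs can be computed in polynomial time.*

*Proof.* We claim that every expressible equivalence relation with at least two classes is equality. Otherwise, let $S$ be a class with at least two elements. Choose two consecutive elements of the ground set, one in $S$ and one in another class $S'$. The values equivalent to one of these two form the expressible set $S\cup S'$. This set contains three consecutive elements that meet both classes. Restricting to them gives a fork, a contradiction.

Linked coordinates therefore determine each other. By Lemmas 5 and 7, we can compute a decomposition of $\mathcal X$ into factors with at most $d+1$ points each. The sets $\mathcal H$ and $\mathcal D$, the optimal set and the cost all separate over these factors. So it suffices to treat one factor.

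For each favored point $x$ of the factor, minimize $\|c-\hat c\|_1$ over the admissible $c$. For weak CEs, require $c^\top(y-x)\ge0$ for all other points $y$. For strong CEs, require $c^\top(y-x)\ge1$ for all points $y$ that are not favored.

There are at most $d$ constraints, with coefficients in $[-d,d]$. Group the coordinates with identical columns, which gives at most $(2d+1)^d$ groups. The total change within a group ranges over an integer interval containing $0$. Each such total $s$ can be realized at cost $|s|$, by moving all coordinates in the same direction. What remains is an integer program with a bounded number of variables, which is solvable in polynomial time [Len83]. ∎

This completes the proof of Theorem 1. For binary programs, the types have an explicit description.

**Corollary 1.** *Let $d=1$. Then $\Gamma$ has type I exactly if each of its relations is a conjunction of fixings and equations $x=y$ or $x+y=1$. Otherwise, $\Gamma$ has type III if all its relations are closed under coordinatewise minimum and maximum, and type IV if not.*

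*Proof.* There are no forks. Theorem 7 shows that type I relations have the stated form. Conversely, this form is preserved by minimization and projection, so it excludes a precedence. Closure under minimum and maximum is preserved in the same way, and it excludes a choice.

Finally, suppose that $x\le y$ is expressible and that some $R\in\Gamma$ contains $s$ and $t$ but not their minimum. The case of the maximum is symmetric. Fix the coordinates where $s$ and $t$ agree. Identify all coordinates with $s_i>t_i$, and identify all those with $s_i<t_i$. The result contains $10$ and $01$ but not $00$, so minimizing the sum expresses $x+y=1$. Hence $x+y\le1$ is expressible. Maximizing the sum of three variables, with this constraint on each pair, gives a choice. ∎

## 5 Further Results

### 5.1 Integer Programs in Fixed Dimension

Instead of bounding the range of the variables, one can bound their number. Solving is then polynomial [Len83], and the rise by one level occurs exactly when the constraint matrix is mutable.

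**Theorem 8.** *Fix $n\ge3$ and $m\ge1$, and let $\mathcal X$ be the set of integer points of a rational polytope in $\mathbb R_+^n$. For weak and strong CEs, explaining is in P in modes $c$ and $b$. It is NP-complete in the other two modes, even with $K=\infty$ and a single mutable coefficient.*

*Proof.* Membership in NP follows as in Lemma 1.

For hardness, we use that it is NP-complete to decide, given integers $0\le\alpha<\beta$ and $\gamma\ge1$, whether $t^2\equiv\alpha\pmod\beta$ for some integer $t\in[1,\gamma]$ [MA78]. Put $L=\beta\gamma^3$, let $\mathcal D=\{z=\alpha\}$, and consider

$$\min\{x:\ ax\ge L^3,\ x=\beta y+z,\ x\le L^2,\ z\le\beta-1,\ (x,y,z)\in\mathbb Z_+^3\},$$

where $a\in[L+1,L+\gamma]$. For $a=L+t$, we have

$$a\,(L^2-Lt+t^2)=L^3+t^3\qquad\text{and}\qquad0\le t^3<a.$$

So the unique optimum has $x=L^2-Lt+t^2$, and hence $z=t^2\bmod\beta$. A CE exists exactly if the congruence has a solution in the given range.

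In mode $c$, compute the vertices and faces of the integer hull of the feasible set. In fixed dimension, this takes polynomial time [Har89, CHKM92]. Keep the nonempty faces that contain a favored integer point (weak case) or whose vertices are all favored (strong case). A face is the optimal face for an integer vector $c$ exactly if its vertices have equal value and all other vertices are worse by at least one. The cheapest such $c$ is found by [Len83].

In mode $b$, we use parametric integer programming, as in [KQR10]. No weak CE of cost at most $K$ exists exactly if the following holds: for every admissible $b$ with $\|b-\hat b\|_1\le K$ and every feasible $x\in\mathcal D$, there is a feasible $y$ with $\hat c^\top y\le\hat c^\top x-1$. For strong CEs, require instead that $y\notin\mathcal D$ and $\hat c^\top y\le\hat c^\top x$. Since $\mathcal X$ is bounded, $y\notin\mathcal D$ can be modeled with $2n$ binary variables.

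Both statements have the form $\forall u\in Q\cap\mathbb Z^k\ \exists v\in\mathbb Z^\ell:(u,v)\in P$, with rational polyhedra $P,Q$ and fixed $k,\ell$. Such sentences are decidable in polynomial time [ES08]. ∎

### 5.2 An Application to the Min–Max Regret Knapsack Problem

In the interval min–max regret knapsack problem, the weights and the capacity are given, and each profit lies in an interval. The regret of a feasible packing $\xi$ is the maximum of $\pi^\top(\eta-\xi)$ over all feasible packings $\eta$ and admissible profits $\pi$. The task is to minimize the regret.

Deineko and Woeginger [DW10] proved $\Sigma_2^p$-completeness for binary data; see also [FIMY15, GOW26]. To our knowledge, it has remained open whether a pseudopolynomial algorithm exists.

**Theorem 9.** *The interval min–max regret knapsack problem is strongly NP-hard.*

*Proof.* Take a graph with at least one edge and an integer $k$ with $2\le k\le\nu$. Use the items, the weights $w$ and the capacity $W$ of (2), and put $M=\nu+4k+6$. Item $i$ has profit $Mw_i+\varepsilon_i$, where

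- $\varepsilon_i\in[0,1]$ for the vertex items;
- $\varepsilon_i\in[-k-2,\,k]$ for $z_2$;
- $\varepsilon_i=-k-2$ for $z_3$;
- $\varepsilon_i=0$ for all other items.

All data are positive and polynomially bounded.

We always have $-2k-4\le\varepsilon^\top\xi\le\nu+k$. So, for every choice of profits, a packing of weight below $W$ earns at least $k+2$ less than each packing in $C$. To decide whether regret at most $k+1$ is possible, we may thus restrict both packings to $C$.

A packing of kind 2 or 3 has regret at least $k+2$, as the lowest profits show. Now consider a packing of kind 1 with vertex set $I$. Its worst loss against kinds 1 and 3 is at most $k$. Its worst loss against the packing of an edge $uv$ is exactly $k+|\{u,v\}\setminus I|$. Hence regret at most $k+1$ is possible exactly if the graph has a vertex cover of size $k$. ∎

## 6 Conclusion

We classified the complexity of weak and strong CEs for all finite constraint languages with variable bounds and a fixed number of side constraints. Three small relations decide the outcome, and with two exceptions, explaining lies one level above solving. In particular, once the coefficients of a side constraint are mutable, no language makes explanations easy. This remains true for unary data, and for merely deciding whether an explanation exists.

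Some finer questions remain. Our reduction for type II without side constraints uses large numbers, and we have not determined which of these languages admit pseudopolynomial algorithms. Constraint languages also do not capture restrictions on how often a variable occurs, as in path and matching problems. Remark 1 gives lower bounds for such problems, but a full classification is open. Finally, the results concern the worst case, and leave room for efficient algorithms on random instances such as those tested in [EKBR25].
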